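\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathscr P}
\newcommand{\DD}{\mathsf D}
\newcommand{\de}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The Cost of an Eulerian Description of\\
Spatially Inhomogeneous Evolutionary Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many linear statistics of the initial datum are needed to predict
the spatially inhomogeneous replicator dynamics of Ambrosio, Fornasier,
Morandotti, and Savar\'e. Pure strategies lie in $[0,1]^k$, initial positions
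lie in a ball, the time horizon is fixed, and the statistics are chosen before
the datum.

We construct one Lipschitz game for which any $n$ statistics leave a worst-case
uncertainty of at least $c(\log n)^{-3/2-1/k}$ on the final barycenter of the
population. The exponent is optimal: for every Lipschitz game, suitable $n$
statistics determine the joint law of positions and pure strategies with this
accuracy, up to a power of $\log\log n$. The same exponent governs stability in
kernel (maximum mean discrepancy) distances. A logarithmic lower bound, with a
larger exponent, holds already on the line for the velocity $u$ and the payoff
$|u-u'|$. Since finite agent models converge at a polynomial rate, there is an
exponential gap between the Lagrangian description and every fixed Eulerian one.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Populations of mixed strategies}

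In the model of \cite{AFMS} a player has a position $x\in\R^d$ and a mixed
strategy $\sigma\in\PP(U)$. We take $U=[0,1]^k$ throughout. A \emph{game} is a
pair of Lipschitz maps, the velocity $e\colon\R^d\times U\to\R^d$ and the payoff
$J\colon(\R^d\times U)^2\to\R$. A population is a probability measure $\Sigma_t$
on $\R^d\times\PP(U)$. It acts on its members through
\begin{equation}\label{rho}
\rho_t\coloneqq\int\delta_x\otimes\sigma\,\de\Sigma_t(x,\sigma),\qquad
g_t(x,u)\coloneqq\int J(x,u,x',u')\,\de\rho_t(x',u'),
\end{equation}
the joint law of positions and pure strategies and the resulting payoff field.
Writing $\la h,\sigma\ra=\int_Uh\,\de\sigma$, each player obeys
\begin{equation}\label{ode}
\dot x_t=\la e(x_t,\cdot),\sigma_t\ra,\qquad
\dot\sigma_t=\big(g_t(x_t,\cdot)-\la g_t(x_t,\cdot),\sigma_t\ra\big)\sigma_t .
\end{equation}
A Lagrangian solution is a curve $\Sigma_t$ transported by the flow of
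\eqref{ode}. An Eulerian solution solves the corresponding continuity equation,
called the master equation. By \cite[Theorems 3.2 and 5.3]{AFMS}, for every
initial datum $\bar\Sigma$ with finite first moment both exist, are unique, and
coincide. Moreover $t\mapsto\sigma_t$ is $\mathrm C^1$ in total variation, and
\begin{equation}\label{stab}
W_1(\Sigma_t,\Sigma_t')\le\ee^{Lt}\,W_1(\bar\Sigma,\bar\Sigma').
\end{equation}

\subsection{Lagrangian and Eulerian discretizations}

The spatial density and all payoffs are functions of $\rho_t$, a measure on a
space of finite dimension $d+k$. The right-hand side of \eqref{stab}, instead,
compares measures on an infinite-dimensional space. It is natural to ask how far
\eqref{stab} can be improved when only $\rho_t$ is of interest.

The question matters for the discretization of the master equation. A Lagrangian
method samples players from $\bar\Sigma$, and it recovers $\rho_t$ within $\eps$
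from polynomially many numbers (Proposition~\ref{lagr}). An Eulerian method, such
as a finite volume scheme, a Galerkin scheme, or a moment closure, fixes test
functions $\phi_1,\dots,\phi_n$ and retains only the numbers
$\int\phi_i\,\de\bar\Sigma$. Since $\PP(U)$ has $\eps$-nets of cardinality
$\exp(C\eps^{-k}\log\frac1\eps)$, estimate \eqref{stab} shows that the masses of
$n$ cells determine the solution up to $C(\log\log n/\log n)^{1/k}$. At time
$t=0$, on the other hand, $n$ test functions determine $\rho_0$ up to
$Cn^{-1/(d+k)}$.

We prove that at positive times the optimal worst-case error for the hardest
Lipschitz games is $(\log n)^{-\kappa+o(1)}$, where
\begin{equation}\label{kappa}
\kappa\coloneqq\frac32+\frac1k .
\end{equation}
Thus the exponent $1/k$ given by \eqref{stab} can be increased by $3/2$ and no
more. For these games, accuracy $\eps$ takes $\exp(\eps^{-2k/(3k+2)+o(1)})$
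unknowns, even if one asks only for the barycenter at a single time. Precise
statements are in Section~\ref{sec:main}.

\subsection{Formal derivation of the exponent}

The following heuristics, which the proofs do not use, explain \eqref{kappa}.
Take about $M$ evenly spread pure strategies. On them a Lipschitz payoff can be
any sign matrix times $M^{-1/k}$. If the matrix is of Hadamard type, an opponent
can produce, by mixing its columns, any of exponentially many sign patterns with
amplitude $M^{-1/k-1/2}$. A player exposed to such a pattern moves by this
amplitude times the correlation between the pattern and the player's own mixed
strategy. The correlation varies in steps of order $1/M$. To resolve its
distribution at that scale, for all patterns at once, one needs $\ee^{cM}$ test
functions. With fewer, an error of order $M^{-1/k-1/2-1}$ remains.

\subsection{Comparison with earlier work}

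The model of \cite{AFMS} has been extended to general label dynamics \cite{MS},
approximated by a Lagrangian time-stepping scheme \cite{AMS}, and regularized for
the purpose of inference \cite{BFS}. We know of no earlier lower bound for its
discretizations. The closest results, and the sources of our tools, are the
following.
\begin{itemize}
\item Catalano and Lavenant \cite{CL} show that empirical measures on $\PP(U)$
may converge in $W_1$ more slowly than any power, and that polynomial rates hold
in a weaker distance. Their lower bound concerns the full measure. Ours concerns
an observable for which sampling does converge at a polynomial rate.

\item Slow decay of Kolmogorov widths is a known obstacle to linear model
reduction. For transport and wave equations \cite{OR,GU} give lower bounds of
order $n^{-1/2}$. Here the decay is logarithmic.

\item Lemma~\ref{pattern} is an instance of Sherstov's pattern matrix method
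\cite{Sh}, which gives another proof of Razborov's lower bounds for symmetric
predicates \cite{Ra}. Lemma~\ref{weights} is a dual form of a case of Paturi's
theorem, in the style of \cite{BT}. We include the short proofs. Gopalan, Meka,
Raghavendra, Singhal, and Wigderson \cite{GMRSW} study the communication needed
to estimate the payoff of two mixed strategies held by different parties. That
problem is static and its cost is different, but they too obtain lower bounds by
diagonalizing the payoff, as we do in Section~\ref{sec:simple}.

\item Lemma~\ref{cover} uses Maurey's empirical method, and its exponent is
familiar from the entropy of convex hulls \cite{CKP}. Proposition~\ref{poly} is
modelled on quantum amplitude estimation \cite{BHMT}, on its use for differential
equations \cite{Ka}, and on the conversion of query algorithms into polynomials
\cite{BBCMW}. We need no quantum notions, only a classical positive kernel.
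\end{itemize}
What is new is the realization of the hard instances of all scales in a single
game, and the matching upper bound for the nonlinear evolution of every game.

\section{Preliminaries}

\subsection{Notation and distances}

We give $U$ the sup distance and write $x^1,u^1$ for first coordinates. We set
$\|h\|_{\rm Lip}=\sup|h|+\operatorname{Lip}(h)$, which is a submultiplicative
norm, and denote the dual norm by $\|\cdot\|_{\rm BL}$. Products of metric spaces
carry the sum of the distances. Initial data will belong to $\PP(K)$, where
\[
K\coloneqq B_1\times\PP(U),\qquad
\mathsf d\big((x,\sigma),(x',\sigma')\big)=|x-x'|+\|\sigma-\sigma'\|_{\rm BL},
\]
and $B_r\subset\R^d$ is the closed ball of radius $r$ about the origin. We fix
$T>0$ and compare two initial data by
\[
\DD(\bar\Sigma,\bar\Sigma')\coloneqq\sup_{t\in[0,T]}W_1(\rho_t,\rho_t').
\]
The positive constants $c,C$ depend only on $d,k,T$, and the game.

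Since $e$ has linear growth, there is $R\ge1$ such that all players starting in
$B_1$ remain in $B_R$ up to time $T$. In particular $\DD\le C$. Let
\[
\mathcal D\coloneqq\big\{e^i(x,\cdot),\ J(x,\cdot,x',u'):\
1\le i\le d,\ x,x'\in B_R,\ u'\in U\big\},
\]
and let $\Lambda\ge1$ bound $\|\cdot\|_{\rm Lip}$ on $\mathcal D$. A field $g$ is
\emph{admissible} if it is given by \eqref{rho} for a solution with datum in
$\PP(K)$. In that case $g_t(x,\cdot)$ is an average of elements of $\mathcal D$
for every $x\in B_R$.

\subsection{An integral equation for one player}

Let $g$ be admissible and let $(x_t,\sigma_t)$ solve \eqref{ode} from
$y=(\bar x,\sigma)\in K$. Put
\[
\lambda_t\coloneqq\int_0^t\la g_s(x_s,\cdot),\sigma_s\ra\,\de s,\qquad
X_t\coloneqq(x_t,\lambda_t)\in Q\coloneqq B_R\times[-\Lambda T,\Lambda T].
\]
Let $\zeta$ be a $1$-Lipschitz function on $\R^d\times U$ with $\zeta(0,0)=0$.
For a continuous path $Z\colon[0,T]\to\R^{d+1}$, let $(z_t,l_t)$ be the nearest
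point of $Q$ to $Z_t$, and define the following functions on $U$:
\begin{gather*}
w_t[Z]\coloneqq\exp\Big(\int_0^tg_s(z_s,\cdot)\,\de s-l_t\Big),\\
G_t[Z]\coloneqq\big(e(z_t,\cdot),g_t(z_t,\cdot)\big)\,w_t[Z],\qquad
O_t[Z]\coloneqq\zeta(z_t,\cdot)\,w_t[Z].
\end{gather*}
Integrating the second equation in \eqref{ode} gives $\sigma_t=w_t[X]\sigma$.
Hence
\begin{equation}\label{volterra}
X_t=(\bar x,0)+\int_0^t\la G_s[X],\sigma\ra\,\de s .
\end{equation}
The initial strategy enters this equation linearly. We also set
\[
F_{g,t,\zeta}(y)\coloneqq\la\zeta(x_t,\cdot),\sigma_t\ra=\la O_t[X],\sigma\ra,
\]
so that $\int\zeta\,\de\rho_t=\int F_{g,t,\zeta}\,\de\bar\Sigma$ when $g$ is the
field of $\bar\Sigma$.

The functions $G_t[Z]$ and $O_t[Z]$ have Lipschitz norm at most $C$. If primes
refer to a second admissible field $g'$, the definitions give
\begin{equation}\label{lipG}
\|O_t[Z]-O_t'[Z']\|_\infty\le C|Z_t-Z_t'|
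+C\int_0^t\big(|Z_s-Z_s'|+\|g_s-g_s'\|_\infty\big)\de s .
\end{equation}
The same bound holds for $G$, with the additional term $C\|g_t-g'_t\|_\infty$.

\begin{lemma}\label{reduction}
For admissible $g,g'$ and $y,y'\in K$, the corresponding solutions satisfy
\begin{equation}\label{lipF}
|X_t-X_t'|+|F_{g,t,\zeta}(y)-F_{g',t,\zeta}(y')|
\le C\,\mathsf d(y,y')+C\int_0^t\|g_s-g_s'\|_\infty\,\de s .
\end{equation}
If $\bar\Sigma,\bar\Sigma'\in\PP(K)$ and $g$ is the field of $\bar\Sigma$, then
\begin{equation}\label{dual}
\DD(\bar\Sigma,\bar\Sigma')\le
C\sup_{t,\zeta}\Big|\int_KF_{g,t,\zeta}\,\de(\bar\Sigma-\bar\Sigma')\Big| .
\end{equation}
\end{lemma}
\begin{proof}
The difference of the two integrands in \eqref{volterra} is
$\la G_s[X],\sigma-\sigma'\ra+\la G_s[X]-G'_s[X'],\sigma'\ra$. The bounds above
and Gronwall's lemma give \eqref{lipF} for $X$, and then \eqref{lipG} gives it
for $F$. Let $S$ be the supremum in \eqref{dual}. Since
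$\|g_s-g'_s\|_\infty\le CW_1(\rho_s,\rho'_s)$, Kantorovich duality and
\eqref{lipF} yield $W_1(\rho_t,\rho_t')\le S+C\int_0^tW_1(\rho_s,\rho'_s)\,\de s$.
Gronwall's lemma concludes the proof.
\end{proof}

\section{Finite descriptions of a population}\label{sec:main}

\subsection{Finite agent model}

We first record the Lagrangian benchmark, which follows by standard arguments.

\begin{proposition}\label{lagr}
Let $N\ge2$, let $y_1,\dots,y_N$ be independent with law $\bar\Sigma\in\PP(K)$,
and let $\bar\Sigma^N$ be their empirical measure. Then
$\E\,\DD(\bar\Sigma,\bar\Sigma^N)\le CN^{-1/(d+k)}\log N$.
\end{proposition}
\begin{proof}
Let $(x_{i,t},\sigma_{i,t})$ evolve from $y_i$ in the field of $\bar\Sigma$, and
let $\xi_t$ be the $W_1$ distance between $\rho_t$ and
$\frac1N\sum_i\delta_{x_{i,t}}\otimes\sigma_{i,t}$. By \eqref{dual} it suffices
to bound $\E\sup_t\xi_t$. The latter measure is a conditional expectation of the
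empirical measure of $N$ independent samples of $\rho_t$. As $d+k\ge2$, Jensen's
inequality and the bound of \cite[Theorem 1]{FG} for such empirical measures give
$\E\,\xi_t\le CN^{-1/(d+k)}\log N$. Changing one $y_i$ changes $\xi_t$ by at most
$C/N$, and $\xi_t$ is $C$-Lipschitz in $t$. McDiarmid's inequality at $N+1$
equally spaced times therefore gives
$\E\sup_t\xi_t\le\sup_t\E\,\xi_t+C\sqrt{\log N/N}$.
\end{proof}

By Lemma~\ref{reduction}, moving every mixed strategy to a grid of mesh $\eps$
in $U$ costs $C\eps$. Hence every population is represented within $\eps$ by a
finite agent model with $O(\eps^{-d-2k}\log^{d+k}\frac1\eps)$ real unknowns.

\subsection{Eulerian descriptions}

\begin{definition}
For a finite or countable family $\phi=(\phi_i)$ of bounded Borel functions on
$K$ and a signed measure $\nu$ on $K$, let
$\|\nu\|_\phi^2\coloneqq\sum_i(\int\phi_i\,\de\nu)^2$. The family is
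\emph{normalized} if $\sum_i\phi_i^2\le1$ on $K$. The \emph{Eulerian width} of a
game is
\[
E_n\coloneqq\inf_{\phi=(\phi_1,\dots,\phi_n)}\
\sup\big\{\DD(\bar\Sigma,\bar\Sigma'):\
\bar\Sigma,\bar\Sigma'\in\PP(K),\ \|\bar\Sigma-\bar\Sigma'\|_\phi=0\big\}.
\]
\end{definition}

The test functions may depend on the game and on $T$. A method that reads the
datum only through $n$ of them has worst-case error at least $E_n/2$, whatever it
computes afterwards. The seminorms of normalized families include the maximum
mean discrepancy of every continuous positive definite kernel on $K$ bounded by
$1$: take for $\phi$ an orthonormal basis of the reproducing kernel space.

\begin{theorem}[Lower bound]\label{lower}
For all $d,k\ge1$ there is a game with the following property. For every $T>0$
there is $c>0$ such that, for all $n\ge2$:
\begin{itemize}
\item[(i)] for every $\phi=(\phi_1,\dots,\phi_n)$ there are finitely supported
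$\bar\Sigma^\pm\in\PP(K)$ with $\|\bar\Sigma^+-\bar\Sigma^-\|_\phi=0$ and
\begin{equation}\label{bary}
\Big|\int x\,\de\Sigma^+_T-\int x\,\de\Sigma_T^-\Big|\ge c\,(\log n)^{-\kappa};
\end{equation}
in particular $E_n\ge c(\log n)^{-\kappa}$;
\item[(ii)] for every normalized family $\phi$ there are finitely supported
$\bar\Sigma^\pm\in\PP(K)$ with $\|\bar\Sigma^+-\bar\Sigma^-\|_\phi\le1/n$ for
which \eqref{bary} holds.
\end{itemize}
\end{theorem}

\begin{theorem}[Upper bound]\label{upper}
For every game and every $T>0$ there are a constant $C$ and a normalized family
$\phi$ such that, for all $n\ge16$:
\begin{itemize}
\item[(i)] $E_n\le C(\log n)^{-\kappa}(\log\log n)^9$;
\item[(ii)] $\DD(\bar\Sigma,\bar\Sigma')\le C(\log n)^{-\kappa}(\log\log n)^9$
for all $\bar\Sigma,\bar\Sigma'\in\PP(K)$ with
$\|\bar\Sigma-\bar\Sigma'\|_\phi\le1/n$.
\end{itemize}
\end{theorem}

Thus, if the distance on the right of \eqref{stab} is replaced by that of a
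bounded kernel, no H\"older estimate survives in general, even for the barycenter.
The best modulus of continuity is $(\log\frac1r)^{-\kappa+o(1)}$ as $r\to0$.

The game of Theorem~\ref{lower} is built to attain the exponent $\kappa$. The
next result shows that logarithmic decay needs no special construction.

\begin{theorem}\label{simple}
Consider a game with $e^1(x,u)=u^1$, and let $x_0,x_0'\in B_1$. Let
$\mathsf s_1\ge\mathsf s_2\ge\dots$ be the singular values of the operator on
$L^2(U)$ with kernel $J(x_0,u,x_0',u')$. Then, for $n\ge2$,
\[
E_n\ge c\,m^{-8}\,\mathsf s_m^{36},\qquad m=\lceil\log_2(n+1)\rceil+5 .
\]
In particular, $E_n\ge c(\log n)^{-80}$ if $d=k=1$, $e(x,u)=u$, and $J=|u-u'|$.
\end{theorem}

For such games a polynomial rate is possible only if the singular values decay
exponentially. We have not optimized the exponents in Theorem~\ref{simple}.

Our tools also give the accuracy of moment closures, with an exponent that does
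not depend on $k$. The \emph{moment of order $m$} of $\bar\Sigma$ is the measure
$\int\delta_x\otimes\sigma^{\otimes m}\,\de\bar\Sigma$ on $\R^d\times U^m$.

\begin{proposition}\label{moments}
Let $m\ge2$. For every game, two data in $\PP(K)$ with the same moment of order
$m$ satisfy $\DD\le C(\log m)^3/m$. For the game of Theorem~\ref{lower} there are
two such data with $\DD\ge c/m$.
\end{proposition}

The lower bounds are worst-case statements about test functions fixed in advance.
They do not cover test functions adapted to the datum, or drawn at random after
the datum is fixed. The upper bounds measure information and do not provide an
efficient time-stepping scheme. We do not know whether a power of $\log\log n$ is
necessary in Theorem~\ref{upper}.

\section{The lower bound}

In this section $M\ge8$ is a power of two and
$\mathcal A\coloneqq\{1,\dots,M\}\times\{1,2\}$. The symbol $\E$ denotes the
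average over $z\in\{\pm1\}^{\mathcal A}$. A \emph{pattern} is a vector
$\gamma\in\{0,\pm1\}^{\mathcal A}$ with exactly one nonzero entry in each pair
$\{(i,1),(i,2)\}$. We put
\[
j_\gamma(z)\coloneqq\tfrac12\,\gamma\cdot z\in\{-M/2,\dots,M/2\}.
\]

\subsection{Perturbations that test functions do not detect}

\begin{lemma}\label{pattern}
There are real functions $\psi_\gamma$ on $\{\pm1\}^{\mathcal A}$ such that
\begin{equation}\label{psi}
\E|\psi_\gamma|=1,\qquad\E\,\psi_\gamma=\E[\psi_\gamma j_\gamma]=0,\qquad
\E[\psi_\gamma j_\gamma^+]\ge\tfrac1{16},
\end{equation}
and such that, for every real $f$, the average of $(\E[\psi_\gamma f])^2$ over
all patterns is at most $2^{-M/2}\,\E f^2$.
\end{lemma}
\begin{proof}
Let $\omega_j$ be the weights of Lemma~\ref{weights}. Let $v$ be uniform in
$\{\pm1\}^M$ and $j(v)=\frac12\sum_iv_i$. Define
$\psi\coloneqq\omega_j/\mathbb P(j(v)=j)$ on the set $\{j(v)=j\}$. The mean of
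$|\psi|$ is $1$, so the Fourier--Walsh coefficients satisfy $|\hat\psi(S)|\le1$.

Given that $w=j+M/2$ of the coordinates equal $1$, the conditional mean of
$\prod_{i\in S}\frac{1+v_i}2$ is $\prod_{l=0}^{|S|-1}\frac{w-l}{M-l}$. Hence the
conditional mean of $\prod_{i\in S}v_i$ is a polynomial in $j$ of degree at most
$|S|$. It follows that $\hat\psi(S)=0$ whenever $|S|\le M/2$.

Suppose that $\gamma$ has the entry $s_i\in\{\pm1\}$ at $(i,p_i)$, and set
$\psi_\gamma(z)\coloneqq\psi\big((s_iz_{i,p_i})_i\big)$. Then \eqref{psi} follows
from Lemma~\ref{weights}. With $S_p=\{(i,p_i):i\in S\}$ we have
\[
\E[\psi_\gamma f]=\sum_{|S|>M/2}\hat\psi(S)\,\hat f(S_p)\prod_{i\in S}s_i .
\]
The average of the square over $s$ is at most $\sum_{|S|>M/2}\hat f(S_p)^2$. For
uniform $p$, a given subset of $\mathcal A$ occurs in this sum with probability
at most $2^{-M/2}$. Parseval's identity concludes the proof.
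\end{proof}

\subsection{Construction of the game}

It suffices to treat $d=1$, since further coordinates can be given zero velocity
and no effect on the payoff. Choose Lipschitz functions $\chi\colon\R\to[0,1]$
and $\eta\colon U\to[-1,1]$ with
\begin{gather*}
\chi=0\ \text{ on }(-\infty,-\tfrac12],\qquad\chi=1\ \text{ on }[-\tfrac14,\infty),\\
\eta=-1\ \text{ on }\{u^1\le\tfrac13\},\qquad\eta=1\ \text{ on }\{u^1\ge\tfrac23\}.
\end{gather*}
For each $M$ let $r_M\coloneqq\frac13(4M)^{-1/k}$ and
$\xi_M\coloneqq-\frac12-r_M\in B_1$. A cube of side $\frac13$ contains $4M$
points at mutual distance at least $r_M$. We can therefore choose $8M$ points
\[
u_M(\alpha,\eps,\vartheta)\in U,\qquad\alpha\in\mathcal A,\quad
\eps,\vartheta\in\{\pm1\},
\]
at mutual distance at least $r_M$, with
$\eta(u_M(\alpha,\eps,\vartheta))=\vartheta$. Let $H$ be a Hadamard matrix
indexed by $\mathcal A$, so that $H_{\alpha\beta}=\pm1$ and $HH^{\mathsf T}=2M\,I$.
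For all $M$ simultaneously we prescribe
\begin{equation}\label{defA}
\begin{aligned}
A\big(u_M(\alpha,\eps,\vartheta),\,\xi_M,\,u_M(\beta,\eps',1)\big)
&=r_M\,\eps\eps'H_{\alpha\beta},\\
A(u,x',u')&=0\qquad\text{if }x'\ge-\tfrac12 .
\end{aligned}
\end{equation}
Consider a triple of level $M$ in the first line. It is at distance at least
$(1-2^{-1/k})r_M$ from every other triple of level $M'\ge M$ and from the set
$\{x'\ge-\frac12\}$, while the prescribed values differ by at most $2r_M$. So
\eqref{defA} is Lipschitz on its domain. By McShane's theorem and truncation it
extends to a bounded Lipschitz function $A$ on $U\times\R\times U$. The game is
\begin{equation}\label{game}
e(x,u)\coloneqq x^++\chi(x)\eta(u),\qquad
J(x,u,x',u')\coloneqq\chi(x)A(u,x',u').
\end{equation}

\subsection{Explicit solutions}

Fix $M$ and put $a\coloneqq r_M/(2\sqrt M)$. For $z\in\{\pm1\}^{\mathcal A}$ let
$\sigma_z$ be the uniform measure on the $4M$ points
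$u_M(\alpha,\eps,\eps z_\alpha)$.

For a pattern $\gamma$ let $q\coloneqq H^{\mathsf T}\gamma/(2M^{3/2})$. Then
$Hq=\gamma/\sqrt M$ and $\sum_\beta q_\beta^2=1/(2M)$, whence
$\sum_\beta|q_\beta|\le1$. So there is a probability measure $\sigma^\gamma$ on
the points $u_M(\beta,\pm1,1)$ such that, for every $\beta$, the mass of
$u_M(\beta,1,1)$ minus the mass of $u_M(\beta,-1,1)$ is $q_\beta$. For a
probability measure $\mu$ on $\{\pm1\}^{\mathcal A}$ set
\[
\bar\Sigma[\gamma,\mu]\coloneqq\tfrac12\,\delta_{(\xi_M,\sigma^\gamma)}
+\tfrac12\int\delta_{(0,\sigma_z)}\,\de\mu(z)\in\PP(K).
\]

\begin{lemma}\label{explicit}
Assume $aT^2\le1$. In the solution starting from $\bar\Sigma[\gamma,\mu]$, the
players at $\xi_M$ keep their state, and a player starting from $(0,\sigma_z)$ is
at time $T$ at the point
\begin{equation}\label{xT}
x_\gamma(z)=\frac2M\big(I_1\,j_\gamma(z)+I_2\,j_\gamma(z)^+\big),
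\end{equation}
where $I_1=\int_0^T\tanh\frac{at}2\,\de t$ and
$I_2=\int_0^T(\ee^{T-t}-1)\tanh\frac{at}2\,\de t$.
\end{lemma}
\begin{proof}
By uniqueness it suffices to exhibit a Lagrangian solution with these properties.
At $x=\xi_M$ both $e$ and $J$ vanish, so the players there are frozen. As long as
the others stay in $[-\frac14,\infty)$ they do not contribute to the payoff field.
By \eqref{defA}, on that half-line the field is a function $g(u)$ with
\[
g\big(u_M(\alpha,\eps,\vartheta)\big)=\tfrac12r_M\,\eps\,(Hq)_\alpha
=a\,\eps\gamma_\alpha .
\]
The strategy at time $t$ is then $\ee^{tg}\sigma_z/\la\ee^{tg},\sigma_z\ra$.
Exactly half of the entries of $\gamma$ vanish, so
\[
\la\ee^{tg},\sigma_z\ra=\frac{1+\cosh at}2,\qquad
\la\eta\,\ee^{tg},\sigma_z\ra=\frac1{2M}\sum_\alpha z_\alpha\sinh(at\gamma_\alpha)
=\frac{j_\gamma(z)}M\sinh at .
\]
The position therefore solves $\dot x=x^++\frac2Mj_\gamma(z)\tanh\frac{at}2$ with
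$x(0)=0$. Its solution has the sign of $j_\gamma(z)$ and satisfies
$x(t)\ge-aT^2/4\ge-\frac14$, as required. Solving the two linear equations, one
for each sign, gives \eqref{xT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $M$ be the least power of two with $2^{M/4}\ge n+1$ and $M\ge M_0$, where
$M_0$ is a large constant. Then $M\le C\log n$. Since $I_2\ge ca$ and
$I_1+I_2\le Ca$, formulas \eqref{psi} and \eqref{xT} give, for every pattern,
\begin{equation}\label{signal}
\E[\psi_\gamma x_\gamma]\ge\frac{ca}M,\qquad|x_\gamma|\le Ca .
\end{equation}
Note that $a/M$ is a constant multiple of $M^{-\kappa}$. Put
$f_i(z)\coloneqq\phi_i(0,\sigma_z)$.

(i) Let $\Pi$ be the orthogonal projection onto the span of $1,f_1,\dots,f_n$.
Applying Lemma~\ref{pattern} to an orthonormal basis of this span, we find a
pattern with $\E(\Pi\psi_\gamma)^2\le(n+1)2^{-M/2}\le2^{-M/4}$. The function
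$\psi\coloneqq\psi_\gamma-\Pi\psi_\gamma$ is orthogonal to $1,f_1,\dots,f_n$ and
has $\E|\psi|\le2$. If $M_0$ is large, \eqref{signal} yields
\[
\E[\psi\,x_\gamma]\ge\frac{ca}M-Ca\,2^{-M/8}\ge\frac{ca}{2M}.
\]
In particular $0<\E\psi^+=\E\psi^-\le1$. Let $\mu^\pm$ have density
$\psi^\pm/\E\psi^+$, and let $\bar\Sigma^\pm\coloneqq\bar\Sigma[\gamma,\mu^\pm]$.
Then $\|\bar\Sigma^+-\bar\Sigma^-\|_\phi=0$. By Lemma~\ref{explicit} the
barycenters at time $T$ differ by
$\E[\psi x_\gamma]/(2\E\psi^+)\ge cM^{-\kappa}$, which is \eqref{bary}.

(ii) Since $\sum_i\E f_i^2\le1$, Lemma~\ref{pattern} provides a pattern with
$\sum_i(\E[\psi_\gamma f_i])^2\le2^{-M/2}$. Let $\mu^\pm$ have density
$2\psi_\gamma^\pm$ and define $\bar\Sigma^\pm$ as before. Then
$\|\bar\Sigma^+-\bar\Sigma^-\|_\phi\le2^{-M/4}\le1/n$, and the barycenters differ
by $\E[\psi_\gamma x_\gamma]\ge cM^{-\kappa}$.
\end{proof}

\section{The upper bound}

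We return to an arbitrary game. By \eqref{dual} we need a linear space of small
dimension that approximates all the functions $F_{g,t,\zeta}$. It will consist of
piecewise polynomials on $\PP(U)$.

\subsection{A partition adapted to the game}

Let $\mathcal D_p$ be the set of products of $p$ elements of $\mathcal D$. For a
signed measure $\nu$ on $U$ define the seminorm
\[
|\nu|_*\coloneqq\sum_{p\ge1}\frac{T^{p-1}}{(p-1)!}\,
\sup_{h\in\mathcal D_p}|\la h,\nu\ra|\ \le\ \Lambda\ee^{\Lambda T}\|\nu\|_{\rm BL}.
\]
Each component $G^i_t[Z]$ has the form $\ee^{-l}h_0\ee^{th_1}$, where
$|l|\le\Lambda T$ and $h_0,h_1$ are averages of elements of $\mathcal D$.
Expanding the exponential we obtain, for all admissible fields and all paths,
\begin{equation}\label{star}
|\la G^i_t[Z],\nu\ra|\le\ee^{\Lambda T}|\nu|_* .
\end{equation}

\begin{lemma}\label{cover}
For every integer $M\ge2$ there is a partition of $\PP(U)$ into at most
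$\exp(CM\log M)$ Borel sets whose diameter for $|\cdot|_*$ is at most
$C\delta_M$, where $\delta_M\coloneqq M^{-1/2-1/k}\sqrt{\log M}$.
\end{lemma}
\begin{proof}
Divide $U$ into $\lceil M^{1/k}\rceil^k\le2^kM$ equal cubes, and let $\pi$ send
each cube to its center. Given $\sigma$, draw $u_1,\dots,u_M$ independently from
$\sigma$ and set
\[
\nu\coloneqq\pi_\#\sigma+\frac1M\sum_{i=1}^M\big(\delta_{u_i}-\delta_{\pi(u_i)}\big).
\]
For $h\in\mathcal D_p$, the number $\la h,\nu-\sigma\ra$ is the mean of $M$
independent centered variables bounded by $2\Lambda^pM^{-1/k}$. Since $e$ and $J$
are Lipschitz, $\mathcal D$ contains an $M^{-2}$-net for the sup norm with at most
$M^C$ elements. Products of these form a $p\Lambda^pM^{-2}$-net of $\mathcal D_p$
with at most $M^{Cp}$ elements. The total variation of $\nu-\sigma$ is at most
$4$. Hoeffding's inequality and a union bound over the net give
\[
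\E\sup_{h\in\mathcal D_p}|\la h,\nu-\sigma\ra|
\le C\Lambda^pM^{-1/k}\sqrt{\frac{p\log M}M}+4p\Lambda^pM^{-2}
\le Cp\Lambda^p\delta_M .
\]
Summing over $p$, we find a realization with $|\nu-\sigma|_*\le C\delta_M$.

Round the masses of $\pi_\#\sigma$ to multiples of $M^{-3}$ and move the atoms
$\delta_{u_i}$ to a grid of mesh $M^{-2}$. This changes $\nu$ by at most
$CM^{-2}$ in $\|\cdot\|_{\rm BL}$, hence by at most $C\delta_M$ in $|\cdot|_*$.
There are at most $\exp(CM\log M)$ possible results. The closed balls of radius
$C\delta_M$ around them cover $\PP(U)$, and we make them disjoint.
\end{proof}

\subsection{Polynomial approximation of the flow}

A \emph{polynomial of degree at most $m$} on $\PP(U)$ is a polynomial of degree
at most $m$ in finitely many variables $\la h,\sigma\ra$ with $h\in\mathrm C(U)$.

\begin{proposition}\label{poly}
Let $S\subset\PP(U)$ be nonempty, with diameter at most $\delta>0$ for
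$|\cdot|_*$. Let $\bar x\in B_1$ and $M=2^\ell$, $\ell\ge1$. For every admissible
$g$ and all $t,\zeta$ there is a polynomial $P$ of degree at most $CM\ell^2$ with
\[
|F_{g,t,\zeta}(\bar x,\sigma)-P(\sigma)|\le C\Big(\frac{\delta\ell}M+M^{-3}\Big)
\qquad\text{for all }\sigma\in S.
\]
\end{proposition}
\begin{proof}
We solve \eqref{volterra} by a randomized procedure whose expected output is a
polynomial in $\sigma$.

\emph{Step 1: queries.} Let $L$ be a polynomial of degree at most one with
$|L|\le b$ on $S$, and let $\tau_j,p_j$ be given by Lemma~\ref{kernel} for the
degree $m$. A \emph{query of degree $m$} to $L$ returns $b\tau_j$ with
probability $p_j(L(\sigma)/b)$. For $\sigma\in S$ its mean absolute error is at
most $\pi b/m$.

Consider a finite sequence of queries, each chosen as a function of the earlier
answers, with total degree at most $D$. There are finitely many sequences of
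answers, and the probability of each is a product of polynomials of total degree
at most $D$. If $h\in\mathrm C(U)$ is a function of the answers, then
$\E\la h,\sigma\ra$ agrees on $S$ with a polynomial of degree at most $D+1$.

\emph{Step 2: one Picard iteration.} Fix $\sigma_*\in S$ and put
$b\coloneqq T\ee^{\Lambda T}\delta$. Let $Z$ be a continuous path determined by
the earlier answers, and let $f$ be one of the $d+1$ components of
\[
r\mapsto\int_0^r\la G_s[Z],\sigma-\sigma_*\ra\,\de s .
\]
By \eqref{star}, $f$ is $(b/T)$-Lipschitz for every $\sigma\in S$. Hence it is
within $b/M$ of its piecewise affine interpolant on $M$ equal subintervals, which
is
\begin{equation}\label{schauder}
\frac rT\,f(T)+\sum_{i=0}^{\ell-1}\ \sum_{|I|=2^{-i}T}f_I\,\Delta_I(r).
\end{equation}
Here $I=[r_0,r_1]$ runs over the dyadic subintervals of $[0,T]$, $\Delta_I$ is
the tent function of height one on $I$, and
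$f_I=f(\frac{r_0+r_1}2)-\frac12(f(r_0)+f(r_1))$.

All the coefficients are polynomials of degree at most one in $\sigma$. On $S$
they satisfy $|f(T)|\le b$ and $|f_I|\le2^{-i}b$. We query $f(T)$ with degree $M$
and $f_I$ with degree $2^{-i}M$. The total degree is $(\ell+1)M$, and every answer
has mean absolute error at most $\pi b/M$. At any given $r$, at most $\ell+1$
terms of \eqref{schauder} are nonzero.

Insert the answers in \eqref{schauder} for each component, and add the known path
$(\bar x,0)+\int_0^r\la G_s[Z],\sigma_*\ra\,\de s$. We obtain a continuous path
$Z^{\rm new}$ such that, conditionally on the earlier answers,
\begin{equation}\label{onestep}
\E\Big|Z^{\rm new}_r-(\bar x,0)-\int_0^r\la G_s[Z],\sigma\ra\,\de s\Big|
\le\frac{C\delta\ell}M\qquad\text{for every }r\in[0,T].
\end{equation}

\emph{Step 3: iteration.} Start from $Z^0\equiv(\bar x,0)$ and apply Step 2
$\ell$ times, obtaining $Z^1,\dots,Z^\ell$. Let $X$ be the solution of
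\eqref{volterra} and $\theta_i(r)\coloneqq\sup_{s\le r}\E|Z^i_s-X_s|$. Then
$\theta_0\le C$, and \eqref{onestep} together with \eqref{lipG} for $G$ gives
\[
\theta_{i+1}(r)\le\frac{C\delta\ell}M+C\int_0^r\theta_i(s)\,\de s .
\]
By induction,
$\theta_\ell(T)\le C\ee^{CT}\delta\ell/M+C(CT)^\ell/\ell!$, and
$(CT)^\ell/\ell!\le\ee^{8CT}8^{-\ell}=\ee^{8CT}M^{-3}$. By Step 1,
$P(\sigma)\coloneqq\E\la O_t[Z^\ell],\sigma\ra$ is a polynomial of degree at most
$(d+1)\ell(\ell+1)M+1$. By \eqref{lipG} it differs from
$F_{g,t,\zeta}(\bar x,\sigma)$ by at most $C\theta_\ell(T)$.
\end{proof}

The function $\zeta$ is not controlled by $|\cdot|_*$. This causes no loss,
because $\zeta$ is never queried and enters only through the last linear factor.

\subsection{Counting the test functions}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $M=2^\ell$. Choose Borel maps $\pi_1\colon B_1\to B_1$ and
$\pi_2\colon U\to U$ that move points by at most $M^{-3}$ and take at most
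$CM^{3d}$ and $M^{3k}$ values, respectively. Write
$\hat\sigma=(\pi_2)_\#\sigma$. Let $V_M$ be the span of the functions
\[
(x,\sigma)\mapsto\mathbf 1_{\{\pi_1(x)=\bar x\}}\,
\mathbf 1_S(\hat\sigma)\,P(\hat\sigma),
\]
where $\bar x$ is a value of $\pi_1$, $S$ is a cell of Lemma~\ref{cover}, and $P$
is a polynomial of the degree allowed in Proposition~\ref{poly}. Each
$P(\hat\sigma)$ is an ordinary polynomial in the at most $M^{3k}$ masses of
$\hat\sigma$. Hence
\[
n_M\coloneqq\dim V_M\le CM^{3d}\,\ee^{CM\ell}\,(M^{3k}+1)^{CM\ell^2}
\le\exp(C_0M\ell^3)
\]
for a constant $C_0$. By \eqref{lipF}, replacing $(x,\sigma)$ with
$(\pi_1(x),\hat\sigma)$ changes $F_{g,t,\zeta}$ by at most $CM^{-3}$. Since
$\kappa<3$, Proposition~\ref{poly} with $\delta=C\delta_M$ shows that every
$F_{g,t,\zeta}$ is within
\[
\eps_M\coloneqq CM^{-\kappa}\ell^{3/2}
\]
of $V_M$ in the sup norm on $K$.

(i) If two data agree on a basis of $V_M$, then $\DD\le C\eps_M$ by \eqref{dual}.
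For large $n$ take the largest $M$ with $\exp(C_0M\ell^3)\le n$. Then $M$ is
comparable to $\log n/(\log\log n)^3$, and the claim follows from
$3\kappa+\frac32\le9$. For bounded $n$ we use $\DD\le C$.

(ii) By Auerbach's lemma, $V_M$ has a basis $(\phi_{M,i})_i$ of functions of sup
norm one in which the coefficients of every $v\in V_M$ are bounded by
$\|v\|_\infty$. The family $\phi$ of all the functions
$\phi_{M,i}/(M\sqrt{n_M})$, $M=2,4,8,\dots$, is normalized. By Cauchy--Schwarz,
$|\int v\,\de\nu|\le Mn_M\|v\|_\infty\|\nu\|_\phi$ for $v\in V_M$. The functions
$F_{g,t,\zeta}$ and their approximations are bounded by $C$, so \eqref{dual} gives
\[
\DD(\bar\Sigma,\bar\Sigma')\le C\eps_M+CMn_M\|\bar\Sigma-\bar\Sigma'\|_\phi .
\]
Take the largest $M$ with $M\exp(C_0M\ell^3)\le\sqrt n$ and conclude as in (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{moments}]
Data with the same moment of order $m$ agree on all functions $f(x)P(\sigma)$
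with $f$ bounded Borel and $\deg P\le m$. For large $m$, apply
Proposition~\ref{poly} at the values of $\pi_1$, with $S=\PP(U)$, $\delta=C$, and
the largest $M$ for which the degree is at most $m$. Then $M$ is comparable to
$m/(\log m)^2$, and Lemma~\ref{reduction} gives
$\DD\le C\ell/M\le C(\log m)^3/m$.

For the lower bound consider the game \eqref{game}. Let $M$ be the least power of
two with $M\ge\max\{8,2m\}$, and choose $u_\pm$ with $\eta(u_\pm)=\pm1$. For
$|j|\le M/2$ put
\[
v_j\coloneqq\frac j{2(1+T)M},\qquad
\sigma_j\coloneqq\frac{1+v_j}2\,\delta_{u_+}+\frac{1-v_j}2\,\delta_{u_-}.
\]
With the weights of Lemma~\ref{weights}, let
$\bar\Sigma^\pm\coloneqq2\sum_j\omega_j^\pm\delta_{(0,\sigma_j)}$. These data have
the same moment of order $m$, because $\sigma_j^{\otimes m}$ is a polynomial in
$j$ of degree at most $m\le M/2$. All players stay in $[-\frac14,\infty)$, where
they do not interact, and they solve $\dot x=x^++v_j$. Thus
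$x(T)=Tv_j+(\ee^T-1-T)v_j^+$, and by Lemma~\ref{weights} the two barycenters
differ by at least $c/M$.
\end{proof}

\section{Games in which the strategy is the velocity}\label{sec:simple}

Here explicit solutions are not available, and we use a short-time expansion.

\begin{proof}[Proof of Theorem~\ref{simple}]
Put $M\coloneqq m-4$, so that $n+1\le2^{M-1}$. We may assume $\mathsf s_m>0$. We
identify absolutely continuous measures on $U$ with their densities.

\emph{Step 1: diagonalization.} Let $\mathsf A$ be the operator in the statement,
$\mathsf N$ the multiplication by $u^1-\frac12$, and $\mathsf P$ the orthogonal
projection onto $\{1,u^1\}^\perp$. Setting the kernel of $\mathsf A$ to zero on
the strip $\{|u^1-\frac12|<r\}$ changes $\mathsf A$ by at most $\Lambda\sqrt{2r}$
in norm. By the min-max principle the $m$-th singular value of $\mathsf{NA}$ is
at least $r(\mathsf s_m-\Lambda\sqrt{2r})$. We take $r=\mathsf s_m^2/(8\Lambda^2)$.
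The operator $\mathsf B\coloneqq\mathsf{PNAP}$ differs from $\mathsf{NA}$ by an
operator of rank at most $4$. Its singular values $b_i$ therefore satisfy
\[
b\coloneqq b_M\ge c\,\mathsf s_m^3 .
\]
Let $(\alpha_i)_{i\le M}$ and $(\beta_i)_{i\le M}$ be real orthonormal systems
with $\mathsf B\beta_i=b_i\alpha_i$ and $\mathsf B^*\alpha_i=b_i\beta_i$. They are
orthogonal to $1$ and $u^1$. They are bounded by $C/b$, because $\mathsf B$ and
$\mathsf B^*$ are bounded from $L^2$ to $L^\infty$. So for $\theta\coloneqq cb/M$,
with $c$ small, and for $z,z'\in\{\pm1\}^M$, the functions
\[
\sigma_z\coloneqq1+\theta\sum_iz_i\alpha_i,\qquad
\sigma'_{z'}\coloneqq1+\theta\sum_iz_i'\,\frac b{b_i}\,\beta_i
\]
are probability densities, and $\la u^1,\sigma_z\ra=\frac12$. The covariance of
$u^1$ and $\mathsf A\sigma'_{z'}$ under $\sigma_z$ is
\[
\Psi(z,z')\coloneqq\la\mathsf{NA}\sigma'_{z'},\sigma_z\ra
=\Psi_1(z)+\Psi_2(z')+\theta^2b\;z\cdot z'
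\]
for some real functions $\Psi_1,\Psi_2$.

\emph{Step 2: choice of the data.} Let $\Omega\coloneqq\pi/(4\theta^2b)$ and
$f_{z'}(z)\coloneqq\exp(\mathrm i\Omega\Psi(z,z'))$, and let $\E$ be the average
over $z\in\{\pm1\}^M$. We have
\[
\big|\E[f_{z'}\overline{f_{z''}}]\big|
=\prod_i\Big|\cos\frac{\pi(z_i'-z_i'')}4\Big|,
\]
so the $2^M$ functions $f_{z'}$ form an orthonormal basis. Let $\Pi$ be the
orthogonal projection onto the complex span of $1$ and the functions
$z\mapsto\phi_i(x_0,\sigma_z)$. Its trace is at most $2^{M-1}$, so there is $z'$
with $\E|\Pi f_{z'}|^2\le\frac12$.

Let $\psi$ be the real or the imaginary part of $f_{z'}-\Pi f_{z'}$, chosen so
that $|\E[\psi f_{z'}]|\ge\frac14$. The range of $\Pi$ is closed under
conjugation, so $\Pi\psi=0$. Moreover $\E\psi^+=\frac12\E|\psi|\le\frac12$. The
probability measures $\mu^\pm$ with densities $\psi^\pm/\E\psi^+$ thus satisfy
\begin{equation}\label{half}
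\Big|\int f_{z'}\,\de(\mu^+-\mu^-)\Big|\ge\frac12 .
\end{equation}
Let $\tau\coloneqq c_0/\Omega$. Since $\Omega\ge c$, we have
$\tau\le\min\{1,T\}$ if the constant $c_0$ is small. The data
\[
\bar\Sigma^\pm\coloneqq(1-\tau)\,\delta_{(x_0',\sigma'_{z'})}
+\tau\int\delta_{(x_0,\sigma_z)}\,\de\mu^\pm(z)
\]
satisfy $\|\bar\Sigma^+-\bar\Sigma^-\|_\phi=0$. We write
$\DD=\DD(\bar\Sigma^+,\bar\Sigma^-)$.

\emph{Step 3: expansion up to time $\tau$.} By \eqref{ode}, the acceleration
$\ddot x^1_t$ of a player is the covariance of $u^1$ and $g_t(x_t,\cdot)$ under
$\sigma_t$. Up to time $\tau$, positions change by at most $C\tau$, and so do
strategies in total variation. The second group of players has mass $\tau$.
Hence, in both solutions, a player starting from $(x_0,\sigma_z)$ has
$\|g_t(x_t,\cdot)-\mathsf A\sigma'_{z'}\|_\infty\le C\tau$ for $t\le\tau$, and
\[
\Big|x^1_\tau-x_0^1-\frac\tau2-\frac{\tau^2}2\Psi(z,z')\Big|\le C\tau^3 .
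\]
The function
$\zeta(x)\coloneqq\exp\big(2\mathrm i\Omega\tau^{-2}(x^1-x_0^1-\tau/2)\big)$ has
Lipschitz constant $L=2\Omega/\tau^2$. For this player,
$|\zeta(x_\tau)-f_{z'}(z)|\le C\Omega\tau\le\frac18$ if $c_0$ is small. By
\eqref{half}, the second group contributes a term of modulus at least $\tau/4$ to
$\int\zeta\,\de(\rho_\tau^+-\rho_\tau^-)$. By \eqref{lipF}, the positions of the
first group in the two solutions differ by at most $C\DD$. Therefore
$L\DD\ge\tau/4-CL\DD$, and
\[
\DD\ge\frac{c\tau}L\ge c\,\Omega^{-4}\ge c\,b^{12}M^{-8}
\ge c\,\mathsf s_m^{36}m^{-8}.
\]

Finally, for the kernel $|u-u'|$ on $[0,1]$ we have $\mathsf A(f'')=2f$ for all
$f\in\mathrm C_c^\infty(0,1)$. Take $m$ disjointly supported translates of a fixed
bump rescaled to width $1/m$. On the span of their second derivatives,
$\|\mathsf Ah\|_2\ge cm^{-2}\|h\|_2$. Hence $\mathsf s_m\ge cm^{-2}$, which gives
the last assertion.
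\end{proof}

\appendix
\section{Polynomials of one variable}

\subsection{Weights that annihilate polynomials}

\begin{lemma}\label{weights}
Let $M\ge8$ be a multiple of $4$. There are real numbers $\omega_j$, indexed by
the integers $|j|\le M/2$, with $\sum_j|\omega_j|=1$ and
$\sum_j\omega_jj^+\ge\frac1{16}$, such that $\sum_j\omega_jP(j)=0$ for every
polynomial $P$ of degree at most $M/2$.
\end{lemma}
\begin{proof}
Let $m=M/4-1$ and $q(x)=(x^2-1)\prod_{i=-m}^m(x-2i)$. Put $w_j=q'(0)/q'(j)$ at
the $2m+3$ zeros of $q$, and $w_j=0$ at all other integers. Then $\sum_jw_jP(j)$
is a multiple of a divided difference of order $2m+2$, so it vanishes if
$\deg P\le2m+1$. We have $w_0=1$. By Wallis' product, and for $1\le i\le m$,
\[
|w_{\pm1}|=\frac12\prod_{l=1}^m\frac{4l^2}{4l^2-1}\le\frac\pi4,\qquad
|w_{\pm2i}|=\frac{(m!)^2}{(4i^2-1)(m+i)!\,(m-i)!}\le\frac1{4i^2-1}.
\]
Thus $\sum_j|w_j|\le4$. The numbers $\tilde\omega_j=w_{j-1}-2w_j+w_{j+1}$ vanish
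for $|j|\ge M/2$ and satisfy $\sum_j|\tilde\omega_j|\le16$. For any function $P$,
\[
\sum_j\tilde\omega_jP(j)=\sum_jw_j\big(P(j+1)-2P(j)+P(j-1)\big).
\]
This vanishes for polynomials of degree at most $2m+3=M/2+1$, and equals $w_0=1$
for $P(j)=j^+$. It remains to divide by $\sum_j|\tilde\omega_j|$.
\end{proof}

\subsection{A positive kernel}

The following is a discrete form of the classical Fej\'er--Korovkin operator.

\begin{lemma}\label{kernel}
For every $m\ge1$ there are finitely many points $\tau_j\in[-1,1]$ and
polynomials $p_j$ of degree at most $m$ such that, for all $x\in[-1,1]$,
\[
p_j(x)\ge0,\qquad\sum_jp_j(x)=1,\qquad\sum_jp_j(x)\,|x-\tau_j|\le\frac\pi m .
\]
\end{lemma}
\begin{proof}
Let $N=m+2$ and $a_l=\sqrt{2/N}\sin(\pi l/N)$, and define
$\mathsf K(\theta)=|\sum_{l=1}^{N-1}a_l\ee^{\mathrm il\theta}|^2$. This is a
nonnegative trigonometric polynomial of degree $m$. Its mean is
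$\sum_la_l^2=1$, and the mean of $\mathsf K(\theta)\cos\theta$ is
$\sum_{l=1}^{N-2}a_la_{l+1}=\cos(\pi/N)$. For $0\le j<N$ put
$\theta_j=2\pi j/N$, $\tau_j=\cos\theta_j$, and
\[
p_j(\cos\theta)\coloneqq
\frac{\mathsf K(\theta-\theta_j)+\mathsf K(-\theta-\theta_j)}{2N}.
\]
The right-hand side is even in $\theta$, so $p_j$ is a polynomial of degree at
most $m$. Averaging over $N$ equally spaced points is exact for trigonometric
polynomials of degree at most $m+1$. Hence $\sum_jp_j=1$. Since
$(\cos\theta-\cos\theta_j)^2\le2-2\cos(\pm\theta-\theta_j)$, we also get
\[
\sum_jp_j(x)(x-\tau_j)^2\le2-2\cos(\pi/N)\le\pi^2/m^2 .
\]
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\end{document}
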